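\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, enumerate, fullpage}
\usepackage{mdframed, xcolor}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par{\it Proof}. \ignorespaces}{\hfill$\blacksquare$\par\medskip}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Exact Minimax Rules and a Leakage Threshold \\ for Child Order Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An execution algorithm can wait for passive fills or cross the spread. In Shen's model of Child Order Placement (COP), crossing also leaks information and reduces later passive fills. We determine how close a rule that has no model of the order flow can come to the Bellman optimum of the true market. Lots are integers, child orders arrive over time, and delay costs are convex. Aggressive orders have a fixed cost per lot and no size cap. Let $a$ bound the mean number of passive fills destroyed per aggressive lot. For Poisson fills with an unknown baseline rate and any known linear leakage kernel of mass $a<1$, the best possible cost ratio of a randomized rule on one venue is exactly $1/(1-e^{a-1})$, whatever the shape of the kernel. For arbitrary fills and a leakage mechanism of which only $a<1$ is known, it is exactly $1/(1-(1+a)^{1-1/a})$. In both settings no finite ratio is possible when $a\ge 1$. The optimal rules are explicit, and both results extend to several venues, where they also determine the routing of aggressive orders. An isolated child order with quadratic delay cost has no such threshold: under arbitrary leakage its best deterministic ratio is $(3+\sqrt5)/2$.
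\end{abstract}

\tableofcontents

\newpage
\noindent Recurring terms and symbols are collected below.

\begin{center}
\colorbox{blue!8}{
\begin{tabular}{|l|l|}\hline
\textbf{term} & \textbf{meaning} \\ \hline
Backlog & lots released by the scheduler and not yet executed \\ \hline
Snipe & an aggressive order, filled at once \\ \hline
Hit & an opportunity to fill one lot passively \\ \hline
Leakage & the loss of hits caused by snipes \\ \hline
Meter, rent & running and final delay cost attributed to one lot \\ \hline
\end{tabular}}

\medskip
\colorbox{blue!8}{
\begin{tabular}{|l|l|}\hline
\textbf{symbol} & \textbf{meaning} \\ \hline
$q_n,\ q_n^+$ & backlog before and after the snipes at action time $n$ \\ \hline
$A_n,\ h_n$ & released lots and delay cost function \\ \hline
$W_n^0,\ L_n,\ W_n$ & undisturbed, lost and realized hits; $L=\sum_n L_n$ \\ \hline
$u_{n,v}$ & lots sniped on venue $v$; $U_v=\sum_n u_{n,v}$ and $U=\sum_v U_v$ \\ \hline
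$c_v,\ a_v$ & cost and leakage per lot sniped on $v$; $c=\min_v c_v$ \\ \hline
$J,\ V$ & total cost, and its Bellman optimum in a given market \\ \hline
$K(s)$ & number of lots whose rent exceeds $s$ \\ \hline
$(x)_+$ & $\max(x,0)$ \\ \hline
\end{tabular}}
\end{center}

\section{Introduction to Child Order Placement under Leakage}
\label{sec:intro}

A large parent order is executed in two layers. A scheduler cuts it into child orders, and a placement rule decides how each lot is traded. The basic choice is between two order types.
\begin{enumerate}[(i)]
\item A passive limit order saves the spread, but it may wait a long time for a counterparty.
\item An aggressive order, or snipe, pays the spread and executes at once.
\end{enumerate}
Shen~\cite{shen} built a model around a link between the two: a snipe reveals the trader's intention, and so lowers the rate at which the passive orders are hit. To reach a closed form he allowed real and signed order sizes, replaced the linear spread cost by a square, and considered one venue, one time bin and a known Poisson rate. He also doubted that a realistic, self-contained COP model could ever be written down.

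This doubt leads to our question: how much does a trader lose by not having the true model? We look for a single rule whose expected cost, in every market of a large class, is at most $R$ times that of the optimal policy for that market. The least such $R$ is the \emph{minimax ratio}. We work with integer lots, a stream of child orders, convex delay costs, and uncapped snipes at a fixed cost per lot. Rules may be randomized.

On one venue the answer depends only on the number $a$ of hits that a sniped lot can destroy on average.
\begin{enumerate}[(A)]
\item Suppose that hits are Poisson with an unknown baseline rate, which snipes reduce through a known linear kernel of mass $a<1$. For every such kernel the minimax ratio is $1/(1-e^{a-1})$.
\item Suppose that the hits and the leakage mechanism are arbitrary, and only $a<1$ is known. The minimax ratio is $1/(1-(1+a)^{1-1/a})$.
\item In both settings the minimax ratio is infinite for $a\ge1$.
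\end{enumerate}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$a$ & $0$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $\ge 1$ \\ \hline
(A) known kernel & $1.58$ & $1.90$ & $2.54$ & $4.52$ & $10.51$ & $\infty$ \\ \hline
(B) only $a$ known & $1.58$ & $2.05$ & $3$ & $5.88$ & $14.53$ & $\infty$ \\ \hline
\end{tabular}
\end{center}
Thus a model of the order flow is worth a bounded factor exactly when $a<1$. Beyond this threshold, lost fills force new snipes at least as fast as the old ones are absorbed. The effect cannot be seen in a single bin with quadratic delay cost, where we obtain the ratio $(3+\sqrt5)/2$ under arbitrary leakage.

Section~\ref{sec:setting} states the problem and discusses earlier work. Section~\ref{sec:model} develops the placement rule. Section~\ref{sec:solution} derives matching upper and lower bounds for any number of venues, and collects them in Theorems~\ref{thm:kernel}--\ref{thm:single}.

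\section{Basic Model Settings and Scopes}
\label{sec:setting}

\subsection{From One Bin to a Stream of Child Orders}

Consider a buy order for which the scheduler releases 5 lots every minute. Unfilled lots are carried into the next minute, and so is the leakage. Suppose that each sniped lot lowers the hitting rate by $0.5$ lots per minute, the illustrative value in~\cite{shen}, and that the effect lasts one minute. Then $a=0.5$.

If passive liquidity is just sufficient for the schedule, each lost fill has to be replaced by another snipe. One snipe then leads to $1+a+a^2+\cdots=1/(1-a)$ snipes on average, the familiar cluster size of a self-exciting process~\cite{hawkes}. If liquidity is abundant, the same leakage does no harm. The trader has to act without knowing which case lies ahead.

\subsection{Earlier Work and Value of the Current Work}

The choice between limit and market orders has been studied within specified stochastic models by Guilbaud and Pham~\cite{gp} and by Cartea and Jaimungal~\cite{cj}. Cont and Kukanov~\cite{ck} treat a static allocation across venues. Recently, Barzykin et al.~\cite{bbnt} solved a model in which passive quotes move the price. Maciejewski~\cite{mac} proposed a model-free method for passive orders and tested it on replayed data, leaving aside the decision to cross. None of these works gives a guarantee that is uniform over order flows.

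Our tools come from online algorithms.
\begin{itemize}
\item Random thresholds and the ratio $e/(e-1)$ for ski rental are due to Karlin et al.~\cite{karlin}. Our randomized lower bounds use Yao's averaging principle~\cite{yao}.
\item Lotker et al.~\cite{lotker} and Lu and Chen~\cite{luchen} decompose larger problems into ski rentals, the latter by means of a last-in-first-out stack.
\item Bansal et al.~\cite{bansal} and Wang and Truong~\cite{wt} obtain the ratio $2$ for queues that can be relieved by paid rejection or overtime.
\end{itemize}
In those problems a payment does not damage the future supply of free service. They correspond to $a=0$, and we claim no novelty for the constant $e/(e-1)$ in that case. With leakage, the input seen by a rule depends on its own actions. Our contribution is the exact treatment of this feedback, through an interlacing lemma for lost fills and two lower-bound constructions in which the benchmark faces the same leakage mechanism as the rule.

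\subsection{The Placement Problem to be Solved}

\paragraph{Backlog and Cost}
There are action times $n=0,\ldots,N$ and finitely many venues $v$. A lot sniped on $v$ costs $c_v>0$ more than a passive fill. At time $n$ the trader sees the backlog $q_n$ and a delay cost $h_n$, which is a convex nondecreasing function on $\{0,1,\ldots\}$ with $h_n(0)=0$. The trader snipes integers $u_{n,v}\ge0$ with sum $u_n\le q_n$. During the following period, also labelled $n$, the scheduler releases $A_n$ lots and $W_n$ hits arrive from all venues together. Thus
\begin{equation}\label{eq:state}
q_n^+=q_n-u_n,\qquad q_{n+1}=(q_n^++A_n-W_n)_+,
\end{equation}
and the total cost is
\begin{equation}\label{eq:cost}
J=\sum_v c_vU_v+\sum_{n=0}^N h_n(q_n^+).
\end{equation}
A steep $h_N$ enforces completion.

Before it is squared, the stage cost of~\cite{shen} is $\gamma_nq_n^2+u_n-W_n$, in half spreads. If fills are capped by the backlog, its sum is, up to a constant, Eqn.~\eqref{eq:cost} with $c=2$, $h_n(q)=\gamma_nq^2$ and $h_N(q)=\gamma_Nq^2+q$. The timing differs slightly, since we charge delay just after the snipes and allow a snipe at time $N$.

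\paragraph{Markets and Rules}
A \emph{market} consists of a horizon $N$ and two further ingredients.
\begin{enumerate}[(a)]
\item The \emph{scenario} $(q_0,(h_n),(A_n),(W_n^0))$ has an arbitrary joint law, with a bounded total number of lots.
\item The \emph{leakage mechanism} gives $W_n=W_n^0-L_n$. Here $L_n\in\{0,\ldots,W_n^0\}$ depends on the market's randomness and on the snipes at times $\le n$. It is zero as long as there has been no snipe.
\end{enumerate}
A \emph{rule} chooses $u_{n,v}$ from $q_0$, $h_0,\ldots,h_n$, the past releases and realized hits, and private coins that are independent of the market.

\paragraph{The Minimax Ratio}
The Bellman optimum $V$ of a market is the infimum of $\E J$ over all rules, including those designed for that market. A rule has \emph{ratio} $R$ on a class of markets if $\E J\le RV$ in every market of the class. The minimax ratio is the infimum of these $R$ over all rules. All our lower bounds remain valid if the rule is told the horizon, the releases and the delay costs in advance.

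\section{The COP Model Based on a Stack of Meters}
\label{sec:model}

\subsection{Assumptions on Leakage}

\paragraph{The Poisson Class $\cP(g)$}
Each venue has a kernel $g_v(i)\ge0$, $i=0,1,\ldots$, of mass $a_v=\sum_i g_v(i)$. Put
\[
\ell_n=\sum_v\sum_{j\le n}g_v(n-j)\,u_{j,v}.
\]
The baseline rates $\lambda_n\ge0$ may have any joint law with $(q_0,h,A)$. Given all these data, the $W_n^0$ are independent Poisson variables with means $\lambda_n$. Each hit is lost independently with probability $\min(1,\ell_n/\lambda_n)$. Hence $W_n$ is conditionally Poisson with mean
\[
\mu_n=(\lambda_n-\ell_n)_+ .
\]
The leakage law of~\cite{shen} is the constant kernel $g\equiv\eta\Delta t$.

\paragraph{The General Class $\cG(a)$}
This class contains every market in which all rules satisfy
\begin{equation}\label{eq:budget}
\E L\le\sum_v a_v\,\E U_v .
\end{equation}
Hits may be clustered, nonstationary or correlated with the delay costs. Leakage may be delayed, random or nonlinear. For kernels of finite mass, $\cP(g)\subset\cG(a)$.

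\subsection{Rents and Their Interlacing}

Keep the lots in a stack, each with a meter. A \emph{word} is a finite sequence of the following operations, applied to an initially empty stack.
\begin{itemize}
\item A \emph{push} puts a new lot on top, with meter zero.
\item A \emph{pop} removes the top lot, if there is one.
\item A \emph{charge} $h$ adds $h(j)-h(j-1)$ to the meter of the $j$-th lot from the top, for every $j$.
\end{itemize}
A charge on a stack of height $q$ adds $h(q)$ in total. Since $h$ is convex and nondecreasing, the meters are always nondecreasing from top to bottom.

The \emph{rent} of a lot is its meter when it is popped or the word ends. Let $K(s)$ be the number of lots with rent greater than $s\ge0$. The rents $r_i$ then satisfy
\[
\sum_i\min(r_i,\theta)=\int_0^\theta K(s)\,ds .
\]
One lost fill can change the rent of every lot in the stack. It nevertheless moves $K$ very little.

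\begin{lemma}\label{lem:interlace}
Deleting one pop from a word increases $K(s)$ by $0$ or $1$, for every $s\ge0$.
\end{lemma}

\begin{proof}
Lots removed before this pop are unaffected. So are lots pushed after it, because the history of a lot does not depend on the lots beneath it. Let $x_1\le\cdots\le x_d$ be the meters in the stack just before the pop, read from the top. If $d=0$, nothing changes.

A lot that enters the rest of the word at depth $j$ collects a further amount $y_j$, which depends only on $j$ and on the rest of the word. A deeper lot stays at least as long and is charged at least as much. Hence $y_0:=0\le y_1\le y_2\le\cdots$. The $j$-th lot has rent $x_j+y_{j-1}$ with the pop and $x_j+y_j$ without it. The two lists interlace:
\[
x_1+y_0\le x_1+y_1\le x_2+y_1\le x_2+y_2\le\cdots\le x_d+y_{d-1}\le x_d+y_d .
\]
The claim follows by counting the terms greater than $s$.
\end{proof}

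The word of a hit sequence $W$ consists of $q_0$ pushes followed, for each $n$, by the charge $h_n$ and (if $n<N$) by $A_n$ pushes and $W_n$ pops. It contains no snipes. Write $K^W$ for its counting function, $K^0$ for that of the undisturbed hits, and $k(s)=\E K^0(s)$.

\begin{lemma}\label{lem:hindsight}
On every path, every sequence of snipes has $J\ge\int_0^cK^0(s)\,ds$. Hence $V\ge\int_0^ck(s)\,ds$.
\end{lemma}

\begin{proof}
In the undisturbed word, delete the lost hits and insert $u_n$ pops just before each charge $h_n$. The stack then has height $q_n^+$ at this charge. So the total delay cost is the total rent $\int_0^\infty K$ of the new word. Lemma~\ref{lem:interlace} gives $K\ge K^0-U$. Therefore $J\ge cU+\int_0^c(K^0-U)\,ds=\int_0^cK^0\,ds$.
\end{proof}

\subsection{The Meter Rule and Its Cost}

\begin{mdframed}[backgroundcolor=orange!20]
\noindent\textbf{The meter rule with threshold $\theta\ge0$.} Keep the backlog in a stack. Push each released lot, and credit each passive fill to the newest lot. At action time $n$, apply the charge $h_n$ to the meters and snipe every lot whose meter now exceeds $\theta$.
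\end{mdframed}

The stack is only bookkeeping, and it does not affect the priority of the orders in the book.

\begin{lemma}\label{lem:meter}
On a path with realized hits $W$, the meter rule snipes exactly $K^W(\theta)$ lots. Its delay cost is at most $\int_0^\theta K^W(s)\,ds$.
\end{lemma}

\begin{proof}
Compare the rule's stack with the stack of the word of $W$. We claim that the former is always the top segment of the latter formed by the lots with meter at most $\theta$, and that the meters agree.

A push preserves this. A pop removes the same lot from both stacks, unless the rule's stack is empty, in which case it can only remove a lot already sniped. A charge adds the same amounts in both stacks, since depth is counted from the top. The lots that then exceed $\theta$ form a bottom segment, and the rule snipes them. This proves the claim by induction.

A lot is therefore sniped exactly when its rent exceeds $\theta$. The cost $h_n(q_n^+)$ is the sum of the current charges to the lots that are kept. So lot $i$ contributes at most $\min(r_i,\theta)$ to the total delay cost.
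\end{proof}

The threshold will be drawn once, before trading starts. The next lemma is the ski rental calculation of~\cite{karlin}, with a price that may depend on the threshold.

\begin{lemma}\label{lem:law}
Let $\pi$ be positive and continuous on $[0,c]$. Put
\[
S(\theta)=\exp\Big(-\int_0^\theta\frac{ds}{\pi(s)}\Big),\qquad R=\frac1{1-S(c)},\qquad P(\theta)=(R-1)\Big(\frac1{S(\theta)}-1\Big).
\]
Then $P$ is a distribution function on $[0,c]$, and for every bounded measurable $k$,
\[
\int_0^c\Big(\int_0^\theta k(s)\,ds+\pi(\theta)k(\theta)\Big)dP(\theta)=R\int_0^ck(s)\,ds .
\]
\end{lemma}

\begin{proof}
$P$ increases from $P(0)=0$ to $P(c)=1$. By Fubini's theorem the left side is $\int_0^c(1-P+\pi P')\,k\,ds$. Finally, $\pi P'=(R-1)/S=P+R-1$.
\end{proof}

\section{Minimax Ratios and Optimal Rules}
\label{sec:solution}

Both main results are expressed through the \emph{leakage-adjusted spread}
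\begin{equation}\label{eq:B}
B(\theta)=\min_{v:\,a_v<1}\ \frac{c_v+a_v\theta}{1-a_v},
\end{equation}
with $B=\infty$ if every $a_v\ge1$. When finite, $B$ is concave, nondecreasing and at least $c$.

\subsection{Solution for a Known Leakage Kernel}
\label{subsec:kernel}

\paragraph{The Rule}
Suppose that $B(0)<\infty$, and send all snipes to a venue $v$ that attains it. The trader cannot see the lost hits, but can simulate them. In period $n$, draw an independent Poisson number $T_n$ of \emph{phantom hits}, with mean $\ell_n$. Run the meter rule on a virtual backlog that receives $\widetilde W_n=W_n+T_n$ hits. At each action time, snipe the lots chosen by the meter rule, together with those just removed by phantom hits. The real and virtual backlogs then agree after every action.

Condition on $\theta$ and on $(q_0,h,A,\lambda)$. Given the past, $\widetilde W_n$ is Poisson with mean $\max(\lambda_n,\ell_n)$. Thinning gives a variable $W_n'\le\widetilde W_n$ that is Poisson with mean $\lambda_n$ given the past. So the sequence $W'$ has the same conditional law as $W^0$. By Lemma~\ref{lem:interlace}, $K^{\widetilde W}\le K^{W'}$. Hence $\E[K^{\widetilde W}(s)\mid\theta]\le k(s)$ for all $s$.

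By Lemma~\ref{lem:meter}, $U\le K^{\widetilde W}(\theta)+\sum_nT_n$. Since $\sum_n\ell_n\le a_vU$ and $U$ is bounded, this gives $\E[U\mid\theta]\le k(\theta)/(1-a_v)$. Therefore
\[
\E[J\mid\theta]\le\int_0^\theta k(s)\,ds+B(0)\,k(\theta).
\]
Draw $\theta$ from Lemma~\ref{lem:law} with $\pi\equiv B(0)$. By Lemma~\ref{lem:hindsight}, the rule has ratio $1/(1-e^{-c/B(0)})$.

\paragraph{A Hard Family of Markets}
Fix any kernels of finite mass, and write $G_v(j)=\sum_{i<j}g_v(i)$. We construct markets that differ only in the time of one surge of liquidity. Fix $0<b<B(0)$ and $0<\eps<1$, and put $\delta=\min(1,c/b)$. Choose a large integer $M$, and then a small $\gamma\in(0,b)$, so that for every $v$,
\begin{equation}\label{eq:choice}
a_v-G_v(M)\le\eps,\qquad \gamma M+b\,(1-G_v(M))_+\le c_v .
\end{equation}
This is possible because $b(1-a_v)_+<c_v$. Put $\beta=1-\gamma/b$, and choose $N\ge M$ with $\beta^{N-M+1}\le\eps$. Let $\tau\in\{M-1,\ldots,N\}$ be random, with
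\[
p_n:=\Prob(\tau\ge n)=\begin{cases}1,&n<M,\\ \delta\beta^{\,n-M},&M\le n\le N.\end{cases}
\]
Then
\begin{equation}\label{eq:sum}
(1-\eps)\,\delta b\le\gamma\sum_{n=M}^Np_n\le\delta b\le c .
\end{equation}

For a large integer $m$, put $C=b/(c\,p_N)$ and $\Lambda=\lceil Cm\max_{v,\,i\le N}g_v(i)\rceil$. The market indexed by $\tau$ has $q_0=m$, $h_n(q)=\gamma q$, and
\[
A_n=\begin{cases}0,&n<M,\\ \Lambda,&n\ge M,\end{cases}
\qquad
\lambda_n=\begin{cases}A_n,&n<\tau,\\ m^2,&n\ge\tau.\end{cases}
\]
Under any rule, the noise $Z=\sum_{n<\tau}|W_n-\mu_n|$ satisfies $\E Z^2\le N^2\Lambda=O(m)$.

\paragraph{The Cost of Any Rule}
Up to and including action time $\tau$, a rule behaves as it does in the market with $\tau=N$. Its cost averaged over $\tau$ is therefore at least the expectation, in that market, of
\[
Y=\sum_{n=0}^Np_n\sum_vc_vu_{n,v}+\gamma\sum_{n=M}^Np_nq_n^+ .
\]
On a path with $U>Cm$ we have $Y\ge bm$. On any other path $\ell_n\le\Lambda$, so that $A_n-\mu_n=\ell_n$ for $n\ge M$. Eqn.~\eqref{eq:state} then gives, for $n\ge M$,
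\[
q_n^+\ge m-Z-\sum_{j<M}u_j-\sum_{j=M}^n\sum_vu_{j,v}\big(1-G_v(n-j)\big).
\]
Insert this into $Y$. A lot sniped at $j<M$ lowers the resulting bound on the delay term by at most $c$, by Eqn.~\eqref{eq:sum}. A lot sniped on $v$ at $j\ge M$ lowers it by
\[
\gamma\sum_{n=j}^Np_n\big(1-G_v(n-j)\big)\le p_j\big[\gamma M+b\,(1-G_v(M))_+\big]\le p_jc_v .
\]
In both cases the saving is at most the cost of that lot in $Y$. Hence $Y\ge(1-\eps)\delta bm-bZ$ on every path, and
\begin{equation}\label{eq:Y}
\E Y\ge(1-\eps)\,\delta bm-o(m).
\end{equation}

\paragraph{The Cost of the Benchmark}
Put $X=\tau-M+1$. A rule designed for the market $\tau$ can use the better of two plans.
\begin{enumerate}[(a)]
\item Never snipe. Then $q_n^+\le m+Z$ for $n\le\tau$.
\item Snipe all $m$ lots at time $0$ on the cheapest venue, and nothing later. Then $q_n^+=0$ for $n<M$. By Eqn.~\eqref{eq:choice}, $q_n^+\le\eps m+Z$ for $M\le n\le\tau$.
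\end{enumerate}
Under either plan the backlog vanishes after time $\tau$, except with probability exponentially small in $m$. Since $\E[\gamma X]\le\delta b$, the average of $V$ over $\tau$ is at most
\[
m\big[\gamma M+\E\min(\gamma X,c)+\eps\delta b\big]+o(m).
\]
Moreover,
\[
\E\min(\gamma X,c)\le\delta\int_0^c\beta^{\lfloor s/\gamma\rfloor}ds\longrightarrow\delta b\,(1-e^{-c/b})\qquad\text{as }\gamma\to0 .
\]
Let $m\to\infty$ and then $\gamma\to0$. By Eqn.~\eqref{eq:Y}, every rule has ratio at least $(1-\eps)/(1-e^{-c/b}+\eps)$. Now let $\eps\to0$ and $b\uparrow B(0)$. This matches the upper bound, and it is infinite if $B(0)=\infty$.

\paragraph{Quadratic Delay Costs}
In the same markets, take $h_n(q)=\gamma q^2/(2\eps m)$. Since $h_n(q)\ge\gamma q-\gamma\eps m/2$, the average cost of any rule is at least $(1-3\eps/2)\delta bm-o(m)$. Using plan (a) when $X=0$ and plan (b) otherwise, the average of $V$ is at most
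\[
m\big[\gamma M/(2\eps)+\delta c+\eps\delta b/2\big]+o(m).
\]
The same limits give the lower bound $B(0)/c$. The upper bound exceeds it by at most $1$, because $1/(1-e^{-x})\le1+1/x$.

\paragraph{Permanent Leakage}
Finally, take one venue and a kernel of infinite mass, such as Shen's constant kernel. Suppose that a rule has a finite ratio $R\ge1$. Fix $N$, and take $q_0=m$, $h_n(q)=2Rc\,q$ and $A_n=\Lambda=\lceil m\max_{i\le N}g(i)\rceil$.

In the market with $\lambda_n\equiv m^2$ we have $V\le cm+o(m)$. This forces $\E u_0\ge m/2-o(m)$. The rule takes the same first action in the market with $\lambda_0=\Lambda+m$ and $\lambda_n=\Lambda$ for $n\ge1$. There, never sniping shows that $V\le2Rcm+o(m)$. On the other hand,
\[
\E J\ge c\,\E[U+q_N^+]\ge c\,\E\Big[m+\sum_{n<N}(A_n-W_n)\Big]=c\sum_{n<N}\E\min(\ell_n,\lambda_n)\ge c\,G(N)\,\E u_0 .
\]
Letting $m\to\infty$ gives $G(N)\le4R^2$ for every $N$, a contradiction.

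These bounds together prove the first main result.

\begin{mdframed}[backgroundcolor=orange!8]
\begin{theorem}\label{thm:kernel}
Fix any nonnegative kernels $g_v$ of finite masses $a_v$. If some $a_v<1$, the minimax ratio of $\cP(g)$ is
\[
\frac1{1-e^{-c/B(0)}},\qquad\text{which on one venue equals}\qquad\frac1{1-e^{a-1}} .
\]
It is attained by the meter rule with phantom hits and a random threshold, routing to a venue that minimizes $c_v/(1-a_v)$ among those with $a_v<1$. If the delay costs are restricted to $h_n(q)=\gamma q^2$ with $\gamma>0$, the minimax ratio lies between $B(0)/c$ and $B(0)/c+1$.

If every $a_v\ge1$, no rule has a finite ratio, even for these quadratic costs. On one venue, the minimax ratio of $\cP(g)$ is also infinite for every kernel of infinite mass.
\end{theorem}
\end{mdframed}

\subsection{General Solution for an Unknown Leakage Mechanism}
\label{subsec:general}

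\paragraph{The Rule}
In the class $\cG(a)$ the lost hits cannot be simulated. Suppose that some $a_v<1$. Run the plain meter rule with threshold $\theta$, and send all snipes to a venue $v$ that attains $B(\theta)$. Lemma~\ref{lem:interlace} gives $K^W\le K^0+L$. So by Lemma~\ref{lem:meter},
\[
U\le K^0(\theta)+L,\qquad J\le\int_0^\theta K^0(s)\,ds+c_vK^0(\theta)+(\theta+c_v)L .
\]
For fixed $\theta$, the first inequality and Eqn.~\eqref{eq:budget} give $\E L\le a_vk(\theta)/(1-a_v)$. The second then gives
\begin{equation}\label{eq:general}
\E[J\mid\theta]\le\int_0^\theta k(s)\,ds+B(\theta)\,k(\theta).
\end{equation}
Draw $\theta$ from Lemma~\ref{lem:law} with $\pi=B$, and let $S$ and $R$ be as in that lemma. By Lemma~\ref{lem:hindsight}, the rule has ratio $R$.

To prove optimality we must exclude all other rules, including those that vary their threshold and venue as the leakage builds up. If every $a_v\ge1$, Theorem~\ref{thm:kernel} already gives an infinite ratio. Otherwise replace each $a_v$ by $\min(a_v,1)$, which shrinks the class and leaves $B$ unchanged.

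\paragraph{A Hard Family of Markets}
Put $f=S/B=-S'$ on $[0,c]$, and $f=f(c)$ beyond $c$. This function is positive and nonincreasing, and
\begin{equation}\label{eq:f}
\int_0^\theta f\,ds+B(\theta)f(\theta)=1\quad(0\le\theta\le c),\qquad\int_0^cf\,ds=\frac1R .
\end{equation}
Let $\Psi=c+B(c)$. Take small $\delta,\gamma,\eps>0$ with $\delta f(0)\le1$, and an integer $D$ with $D\gamma\ge c+\max_vc_v+\Psi$. The delay cost is $\gamma q^2$.

The market runs for $I$ consecutive rounds. Round $i$ begins with the release of one lot in a period without hits. Action times $j=0,\ldots,D$ follow. A first hit arrives just after action time $X_i$, and a second just after action time $D$. So the backlog never exceeds one lot. The $X_i\in\{0,\ldots,D\}$ are drawn independently, with
\[
\Prob(X_i\ge j)=\delta f(j\gamma),\qquad 1\le j\le D .
\]
The first hit of round $i$ is lost with probability $z_i$, by a fresh coin. The second is never lost. Here $z_1=0$ and
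\[
z_{i+1}=(1-\eps)z_i+\begin{cases}\eps a_v,&\text{if the lot of round $i$ is sniped on $v$ at some $j\ge1$,}\\ 0,&\text{otherwise.}\end{cases}
\]
In words, this market reacts when a lot that has rested in the book crosses the spread. We have $0\le z_i\le1$ and $\sum_iz_i\le\sum_va_vU_v$. So each fixed sequence $(X_i)$ defines a market in $\cG(a)$.

A rule that knows $(X_i)$ can, in each round, either snipe at $j=0$ or wait. It causes no leakage and pays $\min(\gamma(X_i+1),c)$. Since $\Prob(\gamma X_i>s)\le\delta f(s)$, Eqn.~\eqref{eq:f} gives
\begin{equation}\label{eq:Vrounds}
\text{average of }V\ \le\ I\,(\gamma+\delta/R).
\end{equation}

\paragraph{One Round}
Fix any rule, and condition on its coins and on the earlier rounds. Write
\[
z=z_i,\qquad d=(1-z)\delta,\qquad \kappa(s)=z+d\,f(s).
\]
The probability that no hit has arrived by action time $j\ge1$ is $\kappa(j\gamma)$. The rule learns nothing until a hit arrives, so it follows one of the plans below. The cost bounds hold because $\kappa$ is nonincreasing and at most $1$.
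\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
plan & expected cost at least & $\E[z_{i+1}-z]/\eps$ \\ \hline
snipe at $j=0$ & $c$ & $-z$ \\ \hline
snipe on $v$ at $j\ge1$, with $\theta=j\gamma$ & $\int_0^\theta\kappa\,ds+c_v\kappa(\theta)$ & $a_v\kappa(\theta)-z$ \\ \hline
never snipe & $\int_0^{D\gamma}\kappa\,ds$ & $-z$ \\ \hline
\end{tabular}
\end{center}
For $\psi\in[0,\Psi]$, let $F$ be the second column plus $\psi$ times the third. The number $\psi$ acts as a shadow price of leakage. It can be chosen so that no plan is cheap.

\begin{lemma}\label{lem:price}
For all small $\delta$ there is a continuous function $\psi:[0,1]\to[0,\Psi]$, independent of $\gamma$ and $\eps$, such that every plan at every $z$ has
\[
F\ge\delta':=\delta-(c^2+2/c)\,\delta^2 .
\]
\end{lemma}

\begin{proof}
Write $F(\theta,v)$ for the expression in the second row, for any real $\theta\ge0$. Since $\kappa$ is constant beyond $c$, we have $F(\theta,v)\ge F(c,v)$ for $\theta>c$. By the choice of $D$, the third row also has $F\ge F(c,v)$. It remains to treat $\theta\in[0,c]$ and the first row.

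Let $\sigma=\sigma(z)$ maximize
\[
d\int_0^\sigma f(s)B'(s)\,ds-z\sigma-\delta^2\sigma^2\qquad\text{over }[0,c].
\]
Both $f$ and $B'$ are nonnegative and nonincreasing, so this function is strictly concave in $\sigma$. The maximizer is therefore unique, and it is continuous in $z$. Comparing $\sigma$ with any $\theta\in[0,c]$ gives
\begin{equation}\label{eq:sigma}
z(\theta-\sigma)\ge d\int_\sigma^\theta fB'\,ds-\delta^2c^2\ge d\,f(\theta)\big(B(\theta)-B(\sigma)\big)-\delta^2c^2 .
\end{equation}
The last step holds for $\theta$ on either side of $\sigma$, because $f$ is nonincreasing.

First try the price $\psi=\sigma+B(\sigma)$. Then $c_v+a_v\psi\ge B(\sigma)$ for every venue. This follows from Eqn.~\eqref{eq:B} if $a_v<1$, and is immediate if $a_v=1$. By Eqns.~\eqref{eq:sigma} and~\eqref{eq:f},
\[
\begin{split}
F(\theta,v)&\ge\int_0^\theta\kappa\,ds+B(\sigma)\kappa(\theta)-z\big(\sigma+B(\sigma)\big)\\
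&=d\Big(\int_0^\theta f\,ds+B(\sigma)f(\theta)\Big)+z(\theta-\sigma)\ \ge\ d-\delta^2c^2 .
\end{split}
\]
This is at least $\delta'$ when $z\le2\delta/c$. The price $\psi=0$ gives instead $F(\theta,v)\ge cz$, which is at least $\delta$ when $z\ge\delta/c$.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\delta/c]$ and to $0$ on $[2\delta/c,1]$. Define
\[
\psi(z)=\chi(z)\big(\sigma(z)+B(\sigma(z))\big).
\]
Since $F$ is affine in $\psi$, we get $F(\theta,v)\ge\delta'$ for all $z$. For the first row, $F=c-z\psi(z)\ge c-2\Psi\delta/c\ge\delta$ when $\delta$ is small.
\end{proof}

\paragraph{All Rounds}
Put $\Phi(z)=\int_0^z\psi$, and let $\omega$ be the modulus of continuity of $\psi$. Since $|z_{i+1}-z_i|\le\eps$,
\[
\Phi(z_{i+1})-\Phi(z_i)\ge\psi(z_i)(z_{i+1}-z_i)-\eps\,\omega(\eps).
\]
By Lemma~\ref{lem:price}, the expected cost of round $i$ plus $\E[\Phi(z_{i+1})-\Phi(z_i)]/\eps$ is at least $\delta'-\omega(\eps)$. Sum over the rounds and use $0\le\Phi\le\Psi$. The average cost of any rule is at least
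\[
I\big(\delta'-\omega(\eps)\big)-\Psi/\eps .
\]
Divide by the bound in Eqn.~\eqref{eq:Vrounds}. Let $I\to\infty$, $\eps\to0$, $\gamma\to0$ and $\delta\to0$, in this order. The quotient tends to $R$, which completes the proof of the second main result.

\begin{mdframed}[backgroundcolor=orange!8]
\begin{theorem}\label{thm:general}
If some $a_v<1$, the minimax ratio of $\cG(a)$ is
\[
R=\Big(1-\exp\Big(-\int_0^c\frac{d\theta}{B(\theta)}\Big)\Big)^{-1}.
\]
It is attained by the meter rule with $\theta$ drawn from Lemma~\ref{lem:law} for $\pi=B$, routing to a venue that attains $B(\theta)$. The value is unchanged if the delay costs are restricted to $h_n(q)=\gamma q^2$ with $\gamma>0$. On one venue,
\[
R=\frac1{1-(1+a)^{1-1/a}},
\]
read as $e/(e-1)$ at $a=0$. If every $a_v\ge1$, no rule has a finite ratio.
\end{theorem}
\end{mdframed}

On one venue with $a<1$, little is lost if even $a$ is unknown.
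\begin{enumerate}[(a)]
\item Take $\theta=c$. Since $k$ is nonincreasing, Eqn.~\eqref{eq:general} shows that this deterministic rule has ratio $1+B(c)/c=2/(1-a)$.
\item Take $\theta=c(2^\xi-1)$, with $\xi$ uniform on $[0,1]$. Its density is $1/((c+\theta)\ln2)$, so Eqn.~\eqref{eq:general} gives the ratio $1+1/((1-a)\ln2)$. This is at most $R+1$ for every $a<1$. Indeed, $a/\ln(1+a)=\int_0^1(1+a)^t\,dt$ has derivative at most $1/2$, and $1/(1-e^{-x})\ge1/2+1/x$. Hence
\[
R\ge\frac12+\frac{a}{(1-a)\ln(1+a)}\ge\frac1{(1-a)\ln2}.
\]
\end{enumerate}

\subsection{Solution for an Isolated Child Order}
\label{subsec:single}

We return to the single bin of~\cite{shen}. Let $A_n\equiv0$ and $h_n(q)=\gamma_nq^2+\alpha_nq$, with $\gamma_n,\alpha_n\ge0$. No bound on the leakage is assumed.

Let $q_n^0$ be the backlog without snipes, and put $D_n=\sum_{j\le n}h_j(q_j^0)$. A trader who has not yet sniped observes both. Define
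\[
\phi(y)=\min_{0\le x\le1}\big[x+y(1-x)^2\big]=\begin{cases}y,&y\le1/2,\\ 1-1/(4y),&y\ge1/2.\end{cases}
\]
This function is concave, increasing and $1$-Lipschitz. The quotient $(1+y)/\phi(y)$ is smallest at the positive root $y_*=(1+\sqrt5)/4$ of $4y^2-2y-1$, where it equals $\rho=(3+\sqrt5)/2$.

\paragraph{The Rule}
Wait until the first time $n$ with $D_n>y_*c\,q_n^0$. Then snipe the whole backlog on the cheapest venue.

Let $J'$ be the cost of any other sequence of snipes in the same scenario, with $U'$ lots in all. Fix $n$ with $q_n^0>0$, and put $x=\min(1,U'/q_n^0)$. At each time $j\le n$ its backlog is at least $(q_j^0-U')_+\ge(1-x)q_j^0$. Hence
\begin{equation}\label{eq:prefix}
J'\ge c\,q_n^0\,x+(1-x)^2D_n\ge c\,q_n^0\,\phi\Big(\frac{D_n}{c\,q_n^0}\Big).
\end{equation}
Applied at the time of the rule's snipe, this shows that the snipe costs at most $J'/\phi(y_*)$. Next let $n$ be the last time at which the rule keeps a positive backlog, if there is one. Its total delay cost is $D_n$, and $D_n\le y_*c\,q_n^0$. By Eqn.~\eqref{eq:prefix} and the concavity of $\phi$, $D_n\le y_*J'/\phi(y_*)$. Adding the two bounds gives $J\le\rho J'$.

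\paragraph{A Hard Family of Markets}
Take $q_0=m$, $\eps=m^{-2}$ and $N=3m^2$. Let $h_n(q)=\eps cq^2/m$ for $n<N$, and $h_N(q)=cq^2$. In the market indexed by $\tau<N$, exactly $m$ hits arrive, all in period $\tau$. They are all lost if there has been a snipe at a time in $\{1,\ldots,\tau\}$.

Let $n$ be the first time at which a given deterministic rule snipes if it sees no hits.
\begin{enumerate}[(a)]
\item If $n=0$, take $\tau=0$. Then $J\ge c$ and $V\le c/m$.
\item If $1\le n<N$, take $\tau=n$. No lot is filled passively, so $J\ge cm(1+n\eps)$. The best snipe at time $0$, rounded up to whole lots, gives $V\le cm\big(\phi(n\eps)+\eps+1/m\big)$.
\item Otherwise take $\tau=N-1$. Then $J\ge3cm$ and $V\le cm$.
\end{enumerate}
Letting $m\to\infty$ shows that the ratio is at least $\rho$. This proves the last result.

\begin{mdframed}[backgroundcolor=orange!8]
\begin{theorem}\label{thm:single}
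Consider one child order with delay costs $\gamma_nq^2+\alpha_nq$, where $\gamma_n,\alpha_n\ge0$, with arbitrary hits and arbitrary leakage. In every scenario, the rule above costs at most $(3+\sqrt5)/2$ times as much as any other sequence of snipes. No deterministic rule has a smaller ratio on this class.
\end{theorem}
\end{mdframed}

\section{Conclusion and Disclaimers}

We close with remarks on the meaning and the limits of the results.

\begin{enumerate}[(1)]
\item For a stream of child orders in the classes $\cP(g)$ and $\cG(a)$, with finite $a_v$, placement without a model of the order flow has a bounded cost ratio exactly when some venue has $a_v<1$. The optimal rules rank venues by their leakage-adjusted spread, so they may prefer a dearer but more discreet venue.

\item The upper bounds rest on Lemma~\ref{lem:hindsight} and Eqn.~\eqref{eq:prefix}, which hold on every path. They therefore also hold against a trader who sees the future.

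\item The ratios are worst cases, approached by large orders over long horizons. We do not solve the Bellman equation of any fixed market, and a well calibrated policy may do better in the market it was built for. Under quadratic delay costs, Theorem~\ref{thm:kernel} determines the ratio only to within $1$. The best randomized ratio in the setting of Theorem~\ref{thm:single} is left open.

\item Shen regards single-lot snipes as the ideal, although his model does not impose this cap. A hard cap would rule out any uniform guarantee, even without leakage. Take $q_0=2$, $N=1$, $h_0=0$ and $h_1(q)=\gamma q^2$. If two hits arrive then $V=0$, so a rule with a finite ratio cannot snipe at time $0$. If none arrives, that rule pays at least $\gamma$, which is arbitrary, while the capped optimum is at most $2c$.

\item The cost per sniped lot is fixed on each venue, and passive flow is pooled across venues. Limited depth at the far touch, the choice of passive price and the routing of passive orders are not modelled. Whether $a<1$ for a given security is an empirical question that we have not examined.
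\end{enumerate}

\begin{thebibliography}{99}

\bibitem{bansal} N. Bansal, A. Blum, S. Chawla and K. Dhamdhere. Scheduling for flow-time with admission control. In \emph{Proc. European Symposium on Algorithms}, 2003.

\bibitem{bbnt} A. Barzykin, R. Boyce, E. Neuman and S. Tuschmann. Optimal execution with passive market impact. arXiv:2607.28323, 2026.

\bibitem{cj} \'A. Cartea and S. Jaimungal. Optimal execution with limit and market orders. \emph{Quantitative Finance}, 15, 2015.

\bibitem{ck} R. Cont and A. Kukanov. Optimal order placement in limit order markets. \emph{Quantitative Finance}, 17, 2017. arXiv:1210.1625.

\bibitem{gp} F. Guilbaud and H. Pham. Optimal high-frequency trading with limit and market orders. \emph{Quantitative Finance}, 13, 2013.

\bibitem{hawkes} A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. \emph{Journal of Applied Probability}, 11, 1974.

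\bibitem{karlin} A. R. Karlin, M. S. Manasse, L. A. McGeoch and S. Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica}, 11, 1994.

\bibitem{lotker} Z. Lotker, B. Patt-Shamir and D. Rawitz. Rent, lease, or buy: randomized algorithms for multislope ski rental. \emph{SIAM Journal on Discrete Mathematics}, 26, 2012.

\bibitem{luchen} T. Lu and M. Chen. Simple and effective dynamic provisioning for power-proportional data centers. arXiv:1112.0442, 2011.

\bibitem{mac} V. Maciejewski. Model-free passive execution via order-level shadowing. arXiv:2609.18019, 2026.

\bibitem{shen} J. J. Shen. A stochastic LQR model for child order placement in algorithmic trading. arXiv preprint, April 2020.

\bibitem{wt} X. Wang and V.-A. Truong. Multi-priority online scheduling with cancellations. \emph{Operations Research}, 66, 2018.

\bibitem{yao} A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In \emph{Proc. IEEE Symposium on Foundations of Computer Science}, 1977.

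\end{thebibliography}

\end{document}
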